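# A short proof of consistency for Gaussian process based stepwise uncertainty reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stepwise uncertainty reduction (SUR) strategies choose each evaluation of a Gaussian process so as to minimize the expected uncertainty one step ahead. Bect, Bachoc and Ginsbourger proved a general consistency theorem for these strategies by a supermartingale method. We give a shorter proof, which consists of passing to the limit in the inequality that defines the strategy. This step does not use the supermartingale property, so the theorem extends to functionals that lack it. When the uncertainty is a Bayes risk, we also show that the continuity and uniform integrability hypotheses on the functional can be dropped. Short consistency proofs follow for two excursion set strategies, the knowledge gradient and the expected improvement.

## 1. Introduction

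A function that is expensive to evaluate is often modeled as a sample path of a Gaussian process $\xi$, and the model is then used to decide where to evaluate next. The expected improvement [10], the knowledge gradient [8] and the excursion set strategies of [2] are rules of this kind. All of them are *stepwise uncertainty reduction* (SUR) strategies. A functional $\mathcal H$ measures the uncertainty $H_n=\mathcal H(P_n)$ left in the posterior distribution $P_n$ after $n$ observations, and the next point minimizes the conditional expectation of $H_{n+1}$. The strategy is *consistent* if $H_n\to0$ almost surely.

Vazquez and Bect [14] proved consistency of the expected improvement under a restriction on the covariance. The general theorem is due to Bect, Bachoc and Ginsbourger [1, Theorems 3.12 and 3.16, Corollary 3.19]. Its substance is that no further evaluation can reduce the expected uncertainty of the limiting posterior $P_\infty$. Their proof first shows that the expected gains tend to zero, by summing the increments of the supermartingale $(H_n)$. It then transfers this information to $P_\infty$ by computing the limit of the sampling criterion in two ways, with the help of a reordered auxiliary design. The extensions known to us, to vector-valued processes [13] and to two-stage optimization [3], build on this method.

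We argue directly. Let $H_{n,x}$ be the uncertainty that would remain if an observation at $x$ were added to the first $n$. Up to an optimization error, the definition of the strategy says that
$$
\mathrm E_n\,(H_{n+1}-H_{n,x})\le 0 .
$$
Both terms converge in $L^1$, and therefore $\mathrm E_\infty(H_\infty-H_{\infty,x})\le0$. This is the desired statement about $P_\infty$. It requires no supermartingale, no preliminary result on the gains and no auxiliary design.

The second simplification concerns Bayes risks. In [1], the longest part of each excursion example is the verification of a property called $\mathfrak P$-continuity. Our proof uses only two consequences of the hypotheses on $\mathcal H$, and these hold automatically for a countable infimum of finite expected losses. That verification therefore disappears.

We keep from [1] the framework, the fictitious observation at $x$, and the passage from a dense set of points to all points. The short treatment of posterior covariances is borrowed from [3, Proposition A.11]. Studying a Bayesian policy through its limiting belief is an old idea; see, for instance, [6]. No result of these papers is assumed.

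Section 2 sets up the model. Section 3 proves the general theorem and its version for risks, and Section 4 treats the four examples of [1]. Two preliminary facts about Gaussian conditioning are proved in the appendix.

## 2. Preliminaries: Gaussian posteriors and sequential designs

### 2.1. Model

Let $\mathbb X$ be a compact metric space, $Q$ a countable dense subset of it, and $\mathbb S=\mathcal C(\mathbb X)$ with the supremum norm. Let $\mathbb M$ be the set of laws on $\mathbb S$ of Gaussian processes with continuous paths, with the $\sigma$-algebra generated by the maps $\nu\mapsto\nu(B)$. Each $\nu\in\mathbb M$ has a continuous mean $m_\nu$ and a continuous covariance $k_\nu$. We write $\nu_n\to\nu$ when the means and covariances converge uniformly.

Let $\xi$ have its law in $\mathbb M$, let $\tau:\mathbb X\to[0,\infty)$ be continuous, and let $U,U_1,U_2,\dots$ be independent standard normal variables, independent of $\xi$. The actual and fictitious observations are
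$$
Z_n=\xi(X_n)+\tau(X_n)U_n,\qquad Z(x)=\xi(x)+\tau(x)U .
$$
The spare variable $U$ can always be obtained by enlarging the probability space. Put $\mathcal F_n=\sigma(X_1,Z_1,\dots,X_n,Z_n)$, $\mathcal F_\infty=\bigvee_n\mathcal F_n$ and $\mathrm E_n=\mathrm E(\,\cdot\mid\mathcal F_n)$. The sequence $(X_n)$ is a *sequential design* if each $X_{n+1}$ is $\mathcal F_n$-measurable.

Apart from textbook probability [11], we use two classical results.

**(F)** *Fernique's theorem* [7]. Every $\nu\in\mathbb M$ satisfies $\int\|f\|^2\,\nu(\mathrm df)<\infty$.

**(L)** *Lévy's upward theorem* [9, Section 3.3]. Let $Y$ be an integrable random element of a separable Banach space, and let $\sigma$-algebras $\mathcal A_n$ increase to $\mathcal A_\infty=\bigvee_n\mathcal A_n$. Then $\mathrm E(Y\mid\mathcal A_n)\to\mathrm E(Y\mid\mathcal A_\infty)$ in norm, almost surely and in $L^1$.

### 2.2. Conditioning and convergence

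A *posterior* is a regular conditional distribution of $\xi$ given some $\sigma$-algebra. It is *Gaussian* if it takes its values in $\mathbb M$. The set of Gaussian posteriors is denoted by $\mathfrak P(\xi)$.

For $\nu\in\mathbb M$ and $x\in\mathbb X$, put $s_\nu^2(x)=k_\nu(x,x)+\tau^2(x)$ and $\lambda=k_\nu(\cdot,x)/s_\nu^2(x)$, with $\lambda=0$ if $s_\nu(x)=0$. Let $\mathrm{Cond}_{x,z}(\nu)$ be the Gaussian law with mean and covariance
$$
m_\nu+(z-m_\nu(x))\,\lambda,\qquad k_\nu-s_\nu^2(x)\,\lambda\otimes\lambda. \tag{2.1}
$$

**Proposition 2.1.** *The map $\mathrm{Cond}:\mathbb X\times\mathbb R\times\mathbb M\to\mathbb M$ is well defined and measurable. Let $\boldsymbol\nu$ be a Gaussian posterior given $\mathcal A$, let $X$ be $\mathcal A$-measurable, and let $Z=\xi(X)+\tau(X)V$, where $V$ is standard normal and independent of $\mathcal A\vee\sigma(\xi)$. Then $Z$ has law $\mathcal N(m_{\boldsymbol\nu}(X),s^2_{\boldsymbol\nu}(X))$ given $\mathcal A$, and $\mathrm{Cond}_{X,Z}(\boldsymbol\nu)$ is a posterior given $\mathcal A\vee\sigma(Z)$.*

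**Proposition 2.2.** *Let $\mathcal A_n\uparrow\mathcal A_\infty$, and let $\boldsymbol\nu_n$ be a Gaussian posterior given $\mathcal A_n$ for each finite $n$. Then there is a Gaussian posterior $\boldsymbol\nu_\infty$ given $\mathcal A_\infty$, and $\boldsymbol\nu_n\to\boldsymbol\nu_\infty$ almost surely.*

Both are proved in Appendix A. They provide, for every $n\le\infty$, a Gaussian posterior $P_n$ given $\mathcal F_n$, whose mean we denote by $m_n$. They also show that $P_{n,x}=\mathrm{Cond}_{x,Z(x)}(P_n)$ is a Gaussian posterior given $\mathcal F_n\vee\sigma(Z(x))$.

## 3. Stepwise uncertainty reduction

### 3.1. Uncertainty functionals and quasi-SUR designs

Let $\mathcal H:\mathbb M\to[0,\infty)$ be measurable, and let $\phi$ be the standard normal density. The expected uncertainty after an observation at $x$ is
$$
\mathcal J_x(\nu)=\int_{\mathbb R}\mathcal H\big(\mathrm{Cond}_{x,\,m_\nu(x)+v s_\nu(x)}(\nu)\big)\,\phi(v)\,\mathrm dv\in[0,\infty].
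$$
The expected gain is $\mathcal G_x=\mathcal H-\mathcal J_x$, and the maximal expected gain is $\mathcal G=\sup_x\mathcal G_x$. Write $H_n=\mathcal H(P_n)$ and $H_{n,x}=\mathcal H(P_{n,x})$ for $n\le\infty$. By Proposition 2.1,
$$
\mathcal J_x(P_n)=\mathrm E_nH_{n,x}\quad(n\le\infty),\qquad \mathcal J_{X_{n+1}}(P_n)=\mathrm E_nH_{n+1}\quad(n<\infty). \tag{3.1}
$$

The next two definitions are those of [1].

**Definition 3.1.** A sequential design is *quasi-SUR* if there are an integer $n_0$ and non-negative numbers $\varepsilon_n\to0$ such that
$$
\mathcal J_{X_{n+1}}(P_n)\le\inf_{x}\mathcal J_x(P_n)+\varepsilon_n,\qquad n\ge n_0. \tag{3.2}
$$

**Definition 3.2.** Let $\mathcal K:\mathbb M\to\mathbb R$ be measurable. Each condition below is required for every $\xi$ with law in $\mathbb M$, on any probability space.

1. $\mathcal K$ has the *supermartingale property* if $(\mathcal K(P_n))_{n\ge0}$ is a supermartingale for every sequential design.
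2. $\mathcal K$ is *$\mathfrak P$-uniformly integrable* if $\{\mathcal K(\boldsymbol\nu):\boldsymbol\nu\in\mathfrak P(\xi)\}$ is uniformly integrable.
3. $\mathcal K$ is *$\mathfrak P$-continuous* if $\mathcal K(\boldsymbol\nu_n)\to\mathcal K(\boldsymbol\nu_\infty)$ almost surely whenever $\boldsymbol\nu_n,\boldsymbol\nu_\infty\in\mathfrak P(\xi)$ and $\boldsymbol\nu_n\to\boldsymbol\nu_\infty$ almost surely.

The regularity hypothesis of [1] is the following decomposition.

**(D)** $\mathcal H=\mathcal H_0+\mathcal H_1$, where $\mathcal H_0(\nu)=\int L_0\,\mathrm d\nu$ for a function $L_0$ that is integrable under every $\nu\in\mathbb M$, and $\mathcal H_1$ is $\mathfrak P$-uniformly integrable and $\mathfrak P$-continuous.

### 3.2. General convergence results

**Theorem 3.3.** *Let $\mathcal H:\mathbb M\to[0,\infty)$ be measurable, and consider a quasi-SUR design for $\mathcal H$.*

*a) If (D) holds, then $H_n\to H_\infty$ almost surely and in $L^1$, and $\mathcal G(P_\infty)\le0$ almost surely.*

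*b) Whether or not (D) holds, if $(H_n)$ has a finite limit almost surely, then $\limsup_n\mathcal G(P_n)\le0$ almost surely.*

*Proof of a).* **Step 1: two consequences of (D).** We claim that:

- **(C1)** in the setting of Proposition 2.2, the variables $\mathcal H(\boldsymbol\nu_n)$ are integrable and converge to $\mathcal H(\boldsymbol\nu_\infty)$ almost surely and in $L^1$;
- **(C2)** for each $\nu\in\mathbb M$, the map $x\mapsto\mathcal J_x(\nu)$ is upper semicontinuous on the open set $\{s_\nu>0\}$.

The term $\mathcal H_0$ satisfies (C1) by (L), and it contributes the constant $\mathcal H_0(\nu)$ to $\mathcal J_x(\nu)$. By hypothesis, $\mathcal H_1$ turns almost sure convergence in $\mathfrak P(\xi)$ into almost sure and $L^1$ convergence. Together with Proposition 2.2, this gives (C1). For (C2), take $\xi\sim\nu$ and $x_r\to x$ with $s_\nu(x)>0$. By (2.1) and the uniform continuity of $k_\nu$,
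$$
\mathrm{Cond}_{x_r,Z(x_r)}(\nu)\to\mathrm{Cond}_{x,Z(x)}(\nu). \tag{3.3}
$$
Applying $\mathcal H_1$ and taking expectations gives $\mathcal J_{x_r}(\nu)\to\mathcal J_x(\nu)$.

**Step 2: passage to the limit.** Fix $x$. By (C1) for the filtrations $(\mathcal F_n)$ and $(\mathcal F_n\vee\sigma(Z(x)))$, we have $H_n\to H_\infty$ and $H_{n,x}\to H_{\infty,x}$ almost surely and in $L^1$. Put $\Delta_n=H_{n+1}-H_{n,x}$ and $\Delta=H_\infty-H_{\infty,x}$. By (L),
$$
\mathrm E\,|\mathrm E_n\Delta_n-\mathrm E_\infty\Delta|\le\mathrm E\,|\Delta_n-\Delta|+\mathrm E\,|\mathrm E_n\Delta-\mathrm E_\infty\Delta|\to0 .
$$
By (3.1) and (3.2), $\mathrm E_n\Delta_n\le\varepsilon_n$ for $n\ge n_0$. Hence $\mathcal G_x(P_\infty)=\mathrm E_\infty\Delta\le0$ almost surely.

**Step 3: all points at once.** Almost surely, $\nu=P_\infty$ satisfies $\mathcal J_x(\nu)\ge\mathcal H(\nu)$ for all $x\in Q$. By (C2), this inequality extends to every $x$ with $s_\nu(x)>0$. If $s_\nu(x)=0$, conditioning leaves $\nu$ unchanged and $\mathcal J_x(\nu)=\mathcal H(\nu)$. Thus $\mathcal G(\nu)\le0$.

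*Proof of b).* The bounded, $\mathcal F_\infty$-measurable variables $Y_p=\min(p,\inf_{j>p}H_j)$ increase to $\lim_n H_n$. For $n\ge p$ we have $\mathrm E_nH_{n+1}\ge\mathrm E_nY_p$, which tends to $Y_p$ by (L). Hence $\liminf_n\mathrm E_nH_{n+1}\ge\lim_nH_n$. The claim follows, because (3.2) gives $\mathcal G(P_n)\le H_n-\mathrm E_nH_{n+1}+\varepsilon_n$. ∎

Theorems 3.12 and 3.16 of [1] are the following special case. Let $\mathbb Z_{\mathcal H}$ and $\mathbb Z_{\mathcal G}$ be the zero sets of $\mathcal H$ and $\mathcal G$.

**Corollary 3.4.** *Let $\mathcal H:\mathbb M\to[0,\infty)$ be measurable and have the supermartingale property. For any quasi-SUR design, $\mathcal G(P_n)\to0$ almost surely. Moreover:*

*i) If $H_n\to H_\infty$ and $\mathcal G(P_n)\to\mathcal G(P_\infty)$ almost surely, and $\mathbb Z_{\mathcal G}\subset\mathbb Z_{\mathcal H}$, then $H_n\to0$ almost surely.*

*ii) If (D) holds, then $\mathcal G(P_\infty)=0$ almost surely. If also $\mathbb Z_{\mathcal G}\subset\mathbb Z_{\mathcal H}$, then $H_n\to0$ almost surely and in $L^1$.*

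*Proof.* The supermartingale property with $\xi\sim\nu$ and $X_1=x$ gives $\mathcal G_x(\nu)\ge0$. A non-negative supermartingale has a finite limit almost surely, so $\mathcal G(P_n)\to0$ by Theorem 3.3 b). We then get $\mathcal G(P_\infty)=0$ by hypothesis in case i), and by Theorem 3.3 a) in case ii). The inclusion of zero sets yields $H_\infty=0$. ∎

In [1, Theorem 3.16] the supermartingale property is imposed on $\mathcal H_1$. This is equivalent to imposing it on $\mathcal H$, since $(\mathcal H_0(P_n))$ is a martingale. The convergence $\mathcal G(P_n)\to0$ already had a short proof in [1], so part b) of Theorem 3.3 adds only generality. The simplification lies in part a), which does not depend on it.

**Remark 3.5.** Under (D), Theorem 3.3 gives consistency as soon as $\mathcal H(\nu)>0$ implies $\mathcal G(\nu)>0$, even if some observations increase the expected uncertainty. For example, take $\mathbb X=\{1,2\}$, $\tau=0$ and
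$$
\mathcal H(\nu)=k_\nu(1,1)+k_\nu(2,2)\,(2-\cos m_\nu(1)).
$$
This functional is continuous and bounded by $4\int\|f\|^2\,\mathrm d\nu$, so it satisfies (D). We have $\mathcal G_2(\nu)\ge k_\nu(2,2)$, and $\mathcal G_1(\nu)=\mathcal H(\nu)$ when $k_\nu(2,2)=0$. Quasi-SUR designs are therefore consistent. The supermartingale property fails, since $m_\nu=0$ and $k_\nu=\mathrm{diag}(1,4)$ give $\mathcal J_1(\nu)=8-4e^{-1/2}>5=\mathcal H(\nu)$.

### 3.3. Uncertainty functionals given by a risk

We call $\mathcal H$ a *risk* if
$$
\mathcal H(\nu)=\inf_{d\in\mathbb D}\int L(f,d)\,\nu(\mathrm df),
$$
where $\mathbb D$ is separable, each $L(\cdot,d)$ is non-negative and measurable, and the integral is finite and continuous in $d$ for every $\nu\in\mathbb M$. Corollary 3.19 of [1] asserts consistency for risks that satisfy both (D) and $\mathbb Z_{\mathcal G}=\mathbb Z_{\mathcal H}$. Hypothesis (D) is not needed.

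**Theorem 3.6.** *A risk $\mathcal H$ is measurable and has the supermartingale property. For any quasi-SUR design, $H_n\to H_\infty$ almost surely and in $L^1$, and $\mathcal G(P_\infty)=0$ almost surely. In particular, $H_n\to0$ in both senses if $\mathbb Z_{\mathcal G}\subset\mathbb Z_{\mathcal H}$.*

*Proof.* Let $(d_j)$ be dense in $\mathbb D$ and put $L_j=L(\cdot,d_j)$. Then $\mathcal H(\nu)=\inf_j\int L_j\,\mathrm d\nu$ is measurable. As observed by DeGroot [5], $\mathrm E_nH_{n+1}\le\inf_j\mathrm E_nL_j(\xi)=H_n$. This is the supermartingale property, and it gives $\mathcal G_x\ge0$. Steps 2 and 3 above use only (C1) and (C2), so it remains to check these.

*(C1).* Put $h_n=\mathcal H(\boldsymbol\nu_n)=\inf_j\mathrm E(L_j(\xi)\mid\mathcal A_n)$ for $n\le\infty$. For every $j$,
$$
0\le\mathrm E(h_\infty\mid\mathcal A_n)\le h_n\le\mathrm E(L_j(\xi)\mid\mathcal A_n).
$$
Apply (L) to both bounds and then take the infimum over $j$. This gives $h_n\to h_\infty$ almost surely (compare [12, Lemma V-2-9]). The upper bound gives uniform integrability, hence convergence in $L^1$.

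*(C2).* Take $\xi\sim\nu$ and $x_r\to x$ with $s_\nu(x)>0$. Put $T_yg=\mathrm E(g(\xi)\mid Z(y))$. If $g=e^{i\ell}$, with $\ell$ a finite real linear combination of evaluations, then $T_{x_r}g\to T_xg$ in $L^1$ by (3.3) and bounded convergence. Such functions span a dense subspace of $L^1(\nu)$, because a bounded function orthogonal to all of them vanishes by Fourier uniqueness. Since the $T_y$ are contractions, the convergence holds for all $g\in L^1(\nu)$. Hence, for every $p$,
$$
\limsup_r\mathcal J_{x_r}(\nu)\le\lim_r\mathrm E\min_{j\le p}T_{x_r}L_j=\mathrm E\min_{j\le p}T_xL_j .
$$
The right-hand side decreases to $\mathcal J_x(\nu)$ as $p\to\infty$. ∎

## 4. Applications to four sequential design strategies

The first three functionals below are risks, so only the inclusion $\mathbb Z_{\mathcal G}\subset\mathbb Z_{\mathcal H}$ has to be checked. For a risk, $\mathcal G(\nu)=0$ means that $\mathcal G_x(\nu)=0$ for all $x$.

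### 4.1. The two excursion functionals

Fix a finite Borel measure $\mu$ on $\mathbb X$ and a threshold $T$. Put $Y_u=\mathbf 1_{\xi(u)\ge T}$ and $\alpha=\int Y_u\,\mu(\mathrm du)$. With $\xi\sim\nu$, the integrated Bernoulli variance and the variance of the excursion volume are
$$
\mathcal H^{\mathrm B}(\nu)=\int\operatorname{var}(Y_u)\,\mu(\mathrm du),\qquad\mathcal H^{\mathrm V}(\nu)=\operatorname{var}(\alpha).
$$
They are the risks for estimating $Y\in L^2(\mu)$ and $\alpha\in\mathbb R$ under squared error. One lemma, a Fourier variant of [1, Lemma A.10], handles both.

**Lemma 4.1.** *Let $W$ be a bounded measurable function of $\xi$. If $\mathrm E(W\mid Z(x))=\mathrm EW$ for all $x\in Q$, then $\operatorname{cov}(W,Y_u)=0$ for all $u\in\mathbb X$.*

*Proof.* We may assume $\mathrm EW=0$. For $x\in Q$ and $t\in\mathbb R$,
$$
0=\mathrm E\big(We^{itZ(x)}\big)=e^{-t^2\tau^2(x)/2}\,\mathrm E\big(We^{it\xi(x)}\big).
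$$
By continuity, $\mathrm E(We^{it\xi(u)})=0$ for all $u$ and $t$. The signed measure $B\mapsto\mathrm E(W\mathbf 1_{\xi(u)\in B})$ thus has zero Fourier transform, so it vanishes. Take $B=[T,\infty)$. ∎

**Theorem 4.2.** *For any quasi-SUR design for $\mathcal H^{\mathrm B}$ or $\mathcal H^{\mathrm V}$, we have $H_n\to0$. In the first case, $p_n=\mathrm E_nY$ and $\mathbf 1_{p_n\ge1/2}$ converge to $Y$ in $L^2(\mu)$. In the second case, $\mathrm E_n\alpha\to\alpha$. All limits hold almost surely and in $L^1$.*

*Proof.* Let $\mathcal G(\nu)=0$ and $\xi\sim\nu$. For $\mathcal H^{\mathrm B}$, the law of total variance gives
$$
\mathcal G_x(\nu)=\int\operatorname{var}\mathrm E(Y_u\mid Z(x))\,\mu(\mathrm du).
$$
Since $Q$ is countable, Lemma 4.1 applies to $W=Y_u$ for $\mu$-almost every $u$, and yields $\operatorname{var}(Y_u)=0$. For $\mathcal H^{\mathrm V}$, we have $\mathcal G_x(\nu)=\operatorname{var}\mathrm E(\alpha\mid Z(x))$. The lemma applies to $W=\alpha$ and yields $\operatorname{var}(\alpha)=\int\operatorname{cov}(\alpha,Y_u)\,\mu(\mathrm du)=0$.

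Theorem 3.6 now gives $H_n\to H_\infty=0$. Thus $Y=\mathrm E_\infty Y$ in the first case and $\alpha=\mathrm E_\infty\alpha$ in the second. The estimators converge by (L) and the pointwise bound $|Y-\mathbf 1_{p_n\ge1/2}|\le2|Y-p_n|$. ∎

### 4.2. The knowledge gradient functional

Here $\mathcal H(\nu)=\int\max f\,\nu(\mathrm df)-\max m_\nu$, which is the risk with $\mathbb D=\mathbb X$ and $L(f,d)=\max f-f(d)$. The comparison of zero sets below condenses the one in [1].

**Theorem 4.3.** *For any quasi-SUR design and any measurable choice of $X_n^*\in\operatorname{argmax}m_n$, we have $H_n\to0$ and $\xi(X_n^*)\to\max\xi$, almost surely and in $L^1$.*

*Proof.* Let $\mathcal G(\nu)=0$, $\xi\sim\nu$ and $x^*\in\operatorname{argmax}m_\nu$. For every $x$,
$$
0=\mathcal G_x(\nu)=\mathrm E\max_y\mathrm E\big(\xi(y)-\xi(x^*)\mid Z(x)\big).
$$
The maximum is non-negative, so it vanishes almost surely. Each Gaussian variable $\mathrm E(\xi(y)-\xi(x^*)\mid Z(x))$ is then non-positive, hence constant. It follows that $\xi(y)-\xi(x^*)$ is uncorrelated with every $\xi(x)$, and so with itself. By continuity, $\xi-m_\nu$ is almost surely a constant function, and $\mathcal H(\nu)=0$.

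Theorem 3.6 gives $H_n\to0$ and $\mathcal G(P_\infty)=0$. By the above, $\xi-m_\infty$ is almost surely a constant function. Therefore
$$
0\le\max\xi-\xi(X_n^*)=\max m_\infty-m_\infty(X_n^*)\le2\|m_n-m_\infty\|,
$$
and (L) concludes the proof. ∎

### 4.3. The expected improvement functional

Let $\tau=0$ and $\mathcal H(\nu)=\int\max f\,\nu(\mathrm df)-M(\nu)$, where
$$
M(\nu)=\max\{m_\nu(x):k_\nu(x,x)=0\}.
$$
If the variance has no zero, set $M(\nu)=\int\min f\,\nu(\mathrm df)$. By compactness, $\inf_{c\in\mathbb N}\sup_{x\in Q}(m_\nu(x)-c\,k_\nu(x,x))$ equals the displayed maximum when the variance has a zero, and $-\infty$ otherwise. Hence $\mathcal H$ is measurable. Put $M_n=M(P_n)$. For this functional we pass to the limit in (3.2) by hand.

**Theorem 4.4.** *For any quasi-SUR design, $H_n\to0$, $M_n\to\max\xi$ and $\max m_n\to\max\xi$, almost surely and in $L^1$.*

*Proof.* A posterior mean agrees with $\xi$ on the zero set of the posterior variance, almost surely. By (2.1), an observation at $x$ preserves the existing zeros and makes $x$ a zero. So, for $n\ge1$,
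$$
\xi(X_1)\le M_n\le M_{n+1}\le\max\xi,\qquad M(P_{n,x})\ge\max(M_n,\xi(x)).
$$
In particular, $M_n$ increases to an integrable limit $M^*$. Taking expectations in (3.2), where the terms $\mathrm E\max\xi$ cancel, we get
$$
\mathrm E(\xi(x)-M^*)^+\le\mathrm E\big(M(P_{n,x})-M_n\big)\le\mathrm EM_{n+1}-\mathrm EM_n+\varepsilon_n\to0 .
$$
Letting $x$ range over $Q$ gives $M^*=\max\xi$ almost surely. Since $M^*$ is $\mathcal F_\infty$-measurable, (L) gives $\mathrm E_n\max\xi\to\max\xi$. The three limits follow from $M_n\le\max m_n\le\mathrm E_n\max\xi$. ∎

## Appendix A. Proofs of the preliminary results

### A.1. The conditioning operator

*Proof of Proposition 2.1.* We use conditioning by kriging, a standard device in geostatistics [4]. Let $\eta\sim\nu$ and $W=\eta(x)+\tau(x)V$, with $V$ standard normal and independent of $\eta$. The continuous process $R=\eta-W\lambda$ is jointly Gaussian with $W$ and uncorrelated with it, hence independent of it. The law of $R+z\lambda$ is therefore a conditional law of $\eta$ given $W=z$. It belongs to $\mathbb M$ and has the moments (2.1). Thus
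$$
\mathrm{Cond}_{x,z}(\nu)(B)=\iint\mathbf 1_B\big(f+(z-f(x)-\tau(x)v)\lambda\big)\,\nu(\mathrm df)\,\phi(v)\,\mathrm dv .
$$
The map $(\nu,x)\mapsto\lambda\in\mathbb S$ is measurable, because $k_\nu(y,x)$ is measurable in $\nu$ and continuous in $x$, and evaluations generate the Borel sets of $\mathbb S$. Fubini's theorem for kernels then shows that $\mathrm{Cond}$ is measurable.

Given $\mathcal A$, the pair $(\boldsymbol\nu,X)$ is fixed and $(\xi,V)$ has law $\boldsymbol\nu\otimes\mathcal N(0,1)$. This gives the conditional law of $Z$. By the first paragraph it also gives, for Borel sets $B$ and $C$,
$$
\mathrm P(Z\in C,\ \xi\in B\mid\mathcal A)=\mathrm E\big(\mathbf 1_{Z\in C}\,\mathrm{Cond}_{X,Z}(\boldsymbol\nu)(B)\mid\mathcal A\big).
$$
The events $A\cap\{Z\in C\}$ with $A\in\mathcal A$ form a $\pi$-system generating $\mathcal A\vee\sigma(Z)$, which proves the last assertion. ∎

### A.2. Convergence of posteriors

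*Proof of Proposition 2.2.* Let $\boldsymbol\nu_\infty$ be any posterior given $\mathcal A_\infty$. By (F), $\xi$ and $\xi\otimes\xi$ are integrable in the separable Banach spaces $\mathcal C(\mathbb X)$ and $\mathcal C(\mathbb X^2)$. For $n\le\infty$, the mean and covariance of $\boldsymbol\nu_n$ are almost surely
$$
a_n=\mathrm E(\xi\mid\mathcal A_n),\qquad c_n=\mathrm E(\xi\otimes\xi\mid\mathcal A_n)-a_n\otimes a_n .
$$
By (L), $a_n\to a_\infty$ and $c_n\to c_\infty$ uniformly, almost surely.

Let $\ell(f)=\sum_jt_jf(x_j)$ be a finite sum with rational $t_j$ and $x_j\in Q$. By (L) again, almost surely,
$$
\int e^{i\ell}\,\mathrm d\boldsymbol\nu_\infty=\lim_n\int e^{i\ell}\,\mathrm d\boldsymbol\nu_n=\exp\Big(i\,\ell(a_\infty)-\tfrac12\sum_{j,l}t_jt_l\,c_\infty(x_j,x_l)\Big).
$$
Outside a single null set in $\mathcal A_\infty$, the two outer terms agree for all these countably many $\ell$. By continuity, they then agree for all real $t_j$ and all $x_j\in\mathbb X$. So $\boldsymbol\nu_\infty$ is Gaussian outside this set, on which we redefine it as the point mass at $0$. ∎
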